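# A SHORT PROOF OF THE SAYED–CHEN UNIQUENESS RESULT FOR ROBUST REGULARIZED LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust regularized least-squares estimator depends on a parameter that is found by minimizing a scalar function $G(\lambda)$ over a half-line. Sayed and Chen showed that this function has no local, non-global minima. This note gives a shorter proof, for positive-definite regularization and positive semi-definite weighting. In the interior of the half-line, $G$ is a sum of simple fractions in $1/\lambda$, from which it is seen to be either constant or strictly convex in $1/\lambda$. In the second case it has exactly one minimizer, provided that its endpoint values are taken as limits and $\lambda=\infty$ is admitted. Two scalar examples show that neither proviso can be dropped.

**Key words.** Regularization, least-squares, uncertainty, secular function, convexity, uniqueness.

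## 1. INTRODUCTION.

The regularized least-squares problem

$$\min_x\ \left[x^TQx+(Ax-b)^TW(Ax-b)\right],\qquad Q>0,\quad W\ge 0, \tag{1.1}$$

has a worst-case counterpart in which $A$ and $b$ are known only up to a norm-bounded perturbation. That counterpart was solved in [2, 3] and applied to state estimation in [4]. Its solution is explicit except for one scalar, which minimizes a function $G(\lambda)$ over $\lambda\ge\lambda_l$. Since $G$ need not be convex, one has to know that a search for this scalar cannot stop at a spurious minimum.

Sayed and Chen [1] settled this question for $W>0$. They differentiate a matrix expression for $G$ twice, identify $G''/2$ as a Schur complement, and split the underlying block matrix into five terms to obtain the implication $G'\le0\Rightarrow G''\ge0$. A separate appeal to analyticity then excludes flat pieces. Unimodality is also established in [3], for a wider class of uncertainty bounds that is not treated here.

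The proof in this note uses the matrix inversion lemma and one diagonalization to write

$$G(1/\mu)=\sum_i\frac{c_i^2}{p_i+q_i\mu},\qquad 0<\mu<1/\lambda_l,$$

with positive denominators. Every term is constant or strictly convex in $\mu$, and the result follows. No matrix function is differentiated, and flat pieces need no separate argument.

The ingredients are not new. The expression used for the minimum cost of (1.1) is standard [7]. Stacking the nominal and uncertainty data under a block-diagonal weight comes from the array form of the robust solution due to Cerri, Terra and Ishihara [5]; see [6, Lemma 3.3], which reduces by block elimination to (4.4) below at the optimal $\lambda$. Secular functions were used in robust least-squares in [8], and [1] remarks that $G$ resembles one before taking a different route. The step added here is to treat (4.4) as a function of $1/\lambda$ and diagonalize it.

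Sec. 2 states the result. Sec. 3 shows why the statement in [1] needs a correction at the ends of the interval, and Sec. 4 contains the proof.

## 2. THE ROBUST PROBLEM AND THE RESULT.

All data are real. The matrices $Q>0$ and $W\ge0$ are symmetric, of sizes $n\times n$ and $N\times N$. The sizes of $A,b,H,E_a,E_b$ are $N\times n$, $N\times1$, $N\times m$, $k\times n$ and $k\times1$. With $\|\cdot\|$ denoting the spectral norm, the robust problem is

$$\min_x\ \max_{\|\Delta\|\le1}\ \left[x^TQx+r^TWr\right],\qquad r=Ax-b+H\Delta(E_ax-E_b). \tag{2.1}$$

Let $\lambda_l=\|H^TWH\|$, and let $\dagger$ denote the pseudo-inverse. For $\lambda\ge\lambda_l$ define

$$W(\lambda)=W+WH(\lambda I-H^TWH)^\dagger H^TW, \tag{2.2}$$

$$x(\lambda)=\left[Q+\lambda E_a^TE_a+A^TW(\lambda)A\right]^{-1}\left[A^TW(\lambda)b+\lambda E_a^TE_b\right], \tag{2.3}$$

$$G(\lambda)=x^T(\lambda)Qx(\lambda)+\lambda\|E_ax(\lambda)-E_b\|^2+[Ax(\lambda)-b]^TW(\lambda)[Ax(\lambda)-b]. \tag{2.4}$$

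The procedure of [2, 3] takes as its estimate the vector $x(\lambda)$ at a minimizer of $G$. This fact is only motivation, since the proof starts from the definitions (2.2)–(2.4).

Let $\bar G$ be the function on $[\lambda_l,\infty]$ that equals $G$ on $(\lambda_l,\infty)$ and equals the one-sided limits of $G$ at the two ends.

**THEOREM 2.1.** *Let $Q>0$ and $W\ge0$. The limits defining $\bar G$ exist in $[0,\infty]$. Either $\bar G$ is constant, or there is a $\hat\lambda\in[\lambda_l,\infty]$ such that $\bar G$ is strictly decreasing on $[\lambda_l,\hat\lambda]$ and strictly increasing on $[\hat\lambda,\infty]$.*

*In particular, $\bar G$ has no local, non-global minima on $[\lambda_l,\infty)$. If it is not constant, then $\hat\lambda$ is its only local minimizer and its unique global minimizer on $[\lambda_l,\infty]$.*

This is the result of [1, Sec. 4], without the restriction $W>0$ and with the endpoints made precise. The argument in [1] reaches $\lambda_l$ by taking $G$ to be continuous there, in which case $\bar G=G$ on all of $[\lambda_l,\infty)$. The value $\hat\lambda=\infty$ corresponds to an infimum that is not attained at any finite $\lambda$.

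## 3. TWO EXAMPLES.

The examples below are not used in the proof. In both, all quantities are scalars and $Q=W=A=b=H=1$. Thus $\lambda_l=1$, and $W(\lambda)=\lambda/(\lambda-1)$ for $\lambda>1$.

**3.1. The Left Endpoint.** Take $E_a=0$ and $E_b=1/3$. For $\lambda>1$,

$$x(\lambda)=\frac{\lambda}{2\lambda-1},\qquad G(\lambda)=\frac{\lambda}{9}+\frac{\lambda}{2\lambda-1}.$$

Hence $\bar G(1)=10/9$, and $\bar G$ is smallest at $\lambda=2$, where $x(2)=2/3$ and $G(2)=8/9$. These are the solution and the value of (2.1), which here asks to minimize $x^2+(|x-1|+1/3)^2$.

The pseudo-inverse in (2.2), however, gives $W(1)=1$, $x(1)=1/2$ and $G(1)=11/18<8/9$. With this value at the endpoint, $G$ is discontinuous and $\lambda=2$ is a local, non-global minimizer. The uniqueness statement is therefore false if the pseudo-inverse value is used in place of the limit.

**3.2. The Right Endpoint.** Take $E_a=1$ and $E_b=0$. For $\lambda>1$,

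$$x(\lambda)=\frac{\lambda}{\lambda^2+\lambda-1},\qquad G(\lambda)=1+\frac{1}{\lambda^2+\lambda-1}.$$

Now $\bar G$ decreases strictly from $2$ to $1$, so it has a minimizer only if $\lambda=\infty$ is admitted. The limit $x(\infty)=0$ solves (2.1), which here asks to minimize $x^2+(|x-1|+|x|)^2$.

## 4. THE MINIMIZATION OF $G(\lambda)$.

Throughout, $\mu=1/\lambda$, with $1/0=\infty$ and $1/\infty=0$. We use the matrix inversion lemma [9] in the form

$$(R+CQ^{-1}C^T)^{-1}=R^{-1}-R^{-1}C(Q+C^TR^{-1}C)^{-1}C^TR^{-1}, \tag{4.1}$$

which holds whenever $R$, $Q$ and $Q+C^TR^{-1}C$ are invertible.

**LEMMA 1.** *Let $Q>0$ and $W\ge0$. There are real constants $c_i,p_i,q_i$ such that, for all $\mu\in(0,1/\lambda_l)$,*

$$G(1/\mu)=\sum_{i=1}^{N+k}\frac{c_i^2}{p_i+q_i\mu}\qquad\text{and}\qquad p_i+q_i\mu>0\ \text{ for every } i. \tag{4.2}$$

**Proof:** Replacing $\{A,b,H,W\}$ by $\{W^{1/2}A,\,W^{1/2}b,\,W^{1/2}H,\,I\}$ changes neither $G$ nor $\lambda_l$, so assume $W=I$. For $\mu\in(0,1/\lambda_l)$ we then have $I-\mu HH^T>0$. Applying (4.1) with $\{I,H,-\lambda I\}$ in place of $\{R,C,Q\}$ gives $W(\lambda)=(I-\mu HH^T)^{-1}$. Put

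$$C=\begin{bmatrix}A\\E_a\end{bmatrix},\qquad d=\begin{bmatrix}b\\E_b\end{bmatrix},\qquad R=\begin{bmatrix}I-\mu HH^T&0\\0&\mu I\end{bmatrix}>0.$$

In this notation, (2.3) and (2.4) read

$$x=(Q+C^TR^{-1}C)^{-1}C^TR^{-1}d,\qquad G=x^TQx+(Cx-d)^TR^{-1}(Cx-d). \tag{4.3}$$

Expanding gives $G=d^TR^{-1}d-d^TR^{-1}Cx$, so by (4.1),

$$G(1/\mu)=d^TM(\mu)^{-1}d,\qquad M(\mu)=R+CQ^{-1}C^T>0. \tag{4.4}$$

The matrix $M(\mu)$ is affine in $\mu$, with the symmetric slope $D=\operatorname{diag}(-HH^T,I)$. Fix $\mu_0\in(0,1/\lambda_l)$. Let $T=M(\mu_0)^{-1/2}U$, where $U$ is an orthogonal matrix that diagonalizes $M(\mu_0)^{-1/2}DM(\mu_0)^{-1/2}$. Then $T^TM(\mu_0)T=I$ and $T^TDT=\operatorname{diag}(q_i)$, so that

$$T^TM(\mu)T=\operatorname{diag}(p_i+q_i\mu),\qquad p_i=1-q_i\mu_0.$$

These diagonal entries are positive because $M(\mu)>0$. Substituting into (4.4) gives (4.2), with $c=T^Td$. $\blacksquare$

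**Proof of Theorem 2.1:** Let $g(\mu)=G(1/\mu)\ge0$ on $(0,1/\lambda_l)$. If $c_iq_i=0$ for every $i$, then $g$ is constant by (4.2). Otherwise,

$$g''(\mu)=\sum_i\frac{2c_i^2q_i^2}{(p_i+q_i\mu)^3}>0$$

throughout the interval. Hence there is a $\hat\mu\in[0,1/\lambda_l]$ with $g'<0$ on $(0,\hat\mu)$ and $g'>0$ on $(\hat\mu,1/\lambda_l)$. Being nonnegative and monotone near each end, $g$ has limits there in $[0,\infty]$, and the strict monotonicity extends to these limits. The map $\lambda=1/\mu$ is continuous and reverses order, so the theorem holds with $\hat\lambda=1/\hat\mu$. $\blacksquare$

## 5. CONCLUDING REMARKS.

For $Q>0$ and $W\ge0$, the function $G$ on $(\lambda_l,\infty)$ is a secular function of $1/\lambda$, and it is constant or strictly convex in that variable. This also explains the implication on which [1] rests. The chain rule gives

$$g''(\mu)=\lambda^3\left[\lambda G''(\lambda)+2G'(\lambda)\right],$$

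so the inequality $\lambda G''+2G'\ge0$, which is implicit in Lemma 1 of [1], says exactly that $g$ is convex.

Convexity of $g$ also follows from (4.4) and the classical convexity of $M\mapsto d^TM^{-1}d$ on positive-definite matrices [10, Sec. 3.1.7]. The expansion (4.2) has the advantage of giving strict convexity in the same step. It is also convenient for computation: when $\lambda_l>0$, the minimizer can be located after one symmetric eigendecomposition, by bisection on the sign of $g'$ over the bounded interval $(0,1/\lambda_l)$.
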